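# The Possible Rates of Convergence of Globally Stable Mean-Field Models with Positive Polynomial Transition Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ interacting nodes with $n$ states each. Suppose that the transition rates are positive polynomials in the empirical distribution and that the mean-field model is globally asymptotically stable. If the model is also locally exponentially stable, the steady-state mean-square error is known to be $O(1/M)$. We ask which rates are possible in general, and whether the mean-field model determines the rate. The exponents $\gamma>0$ for which the error can be $M^{-\gamma+o(1)}$ are exactly $\{1,\frac12,\frac13,\dots\}$ for $n=2$, $(0,\frac12]\cup\{1\}$ for $n=3$, and $(0,\frac23]\cup\{1\}$ for $n\ge4$. An error of order $o(M^{-2/3})$ forces local exponential stability. Without that property, the mean-field model need not determine the exponent: a single cubic model on four states is the exact mean-field model of chains with every exponent in $(\frac12,\frac23]$.

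## I. Introduction

A mean-field model replaces a large stochastic system by a differential equation, and replaces its stationary distribution by an equilibrium point. For a continuous-time Markov chain (CTMC) with $M$ nodes, the accuracy of this replacement can be measured by

$$\mathcal E_M=E\|x^{(M)}(\infty)-x^*\|^2,$$

where $x^{(M)}(\infty)$ is the stationary empirical distribution of the nodes and $x^*$ is the equilibrium.

Ying [1] combined Stein's method with perturbation theory to prove that $\mathcal E_M=O(1/M)$ when the mean-field model is smooth, globally asymptotically stable and locally exponentially stable. Apart from routine bounds on the transitions, the hypotheses concern only the differential equation. This suggests a question. *Is the rate of convergence always a property of the mean-field model, and which rates can a globally stable model have?*

Three lines of earlier work bear on the question.

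1. The $1/M$ theory has been developed for expected values [2], for correction terms [3], and for heterogeneous nodes [4], [5].
2. Slower rates are known at particular degenerate equilibria. The fluctuations found by Ellis and Newman [6] in Curie–Weiss models correspond to the mean-square rates $M^{-1/2},M^{-1/3},\dots$. Gast, Latella and Massink [7] observe a steady-state bias of order $M^{-1/2}$ in a discrete-time example without exponential stability. They note that they know of no systematic treatment of such models.
3. Noise can induce a drift along a manifold of equilibria [8]. It can also stabilize a polynomial flow and create power-law tails [9], [10], and tail exponents can depend on the strength of the noise [11]. Our examples use these mechanisms. The use of homogeneous Lyapunov functions to analyze them follows [9], [10].

This paper answers the question for positive polynomial transition rates and globally asymptotically stable mean-field models. For this class we prove the following.

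- **There is a gap.** Either the model is locally exponentially stable and $\mathcal E_M$ has order $1/M$, or $\mathcal E_M\ge cM^{-2/3}$. With three states per node, the second bound improves to $cM^{-1/2}$ (Theorem 1).
- **The mean-field model need not determine the rate.** Adding two opposite transitions that cancel in the differential equation can move the exponent continuously. This already happens with three states (Theorem 2).
- **The set of positive exponents is determined for every number of states** (Corollary 1). In particular, both lower bounds are attained.

The Curie–Weiss rates might suggest that $M^{-1/2}$ is the best rate after $1/M$, and that exponents are rational numbers fixed by the drift. Both expectations fail with four states. To our knowledge, the sharp gaps and the classification are new.

## II. Mean-Field Models

Let $\Delta\subset\mathbb R^n$ be the probability simplex and let $T=\{\xi:\sum_i\xi_i=0\}$. When the empirical distribution is $x\in\Delta$, each node in state $i$ moves to state $j\ne i$ at rate $\nu_{ij}(x)$. Thus the CTMC jumps from $x$ to $x+(e_j-e_i)/M$ at rate $Mx_i\nu_{ij}(x)$. Define

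$$f(x)=\sum_{i\ne j}x_i\nu_{ij}(x)(e_j-e_i),\qquad D(x)=\sum_{i\ne j}x_i\nu_{ij}(x)(e_j-e_i)(e_j-e_i)^{\mathsf T}.$$

The mean-field model is $\dot x=f(x)$. It is perfect in the terminology of [1].

We call the family of CTMCs **admissible** if both of the following hold.

- Each $\nu_{ij}$ is a polynomial, independent of $M$ and strictly positive on $\Delta$.
- The mean-field model has a Lyapunov stable equilibrium $x^*$ that attracts all of $\Delta$.

An admissible chain is irreducible. The equilibrium is interior, because $f_j>0$ where $x_j=0$. The matrix $D(x)$ is positive definite on $T$, uniformly in $x$, because some $x_i$ is at least $1/n$ and the vectors $e_j-e_i$, $j\neq i$, span $T$. Let $A$ be the Jacobian of $f$ at $x^*$, acting on $T$. Local exponential stability is equivalent to $A$ being Hurwitz [12, Corollary 4.3].

Throughout, $\epsilon=1/M$, $\xi=x-x^*$, and $r=\|\xi\|$ is the Euclidean norm. Probabilities and expectations are stationary. The letters $c,C$ denote positive constants independent of $M$ and of the state. Estimates are asserted for large $M$, and $\asymp$ denotes equality up to such constants.

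**Example.** Let $x^*=(1/n,\dots,1/n)$. Choose orthonormal coordinates on $T$ whose first coordinate $u$ is along $\hat u=(e_1-e_2)/\sqrt2$. We use two homogeneous vector fields $P$ of degree $k$, together with an integer $m$:

$$n=4:\quad P(u,v,w)=(v^2-5w^2,\ -uv+100w^2,\ -uw-100vw),\quad k=2,\ m\ge1;\tag{1}$$

$$n=3:\quad P(u,v)=(-4uv^2,\ -u^2v-5v^3),\quad k=3,\ m\ge2.\tag{2}$$

In either case let

$$f=P(\xi)-b\,r^{2m}\xi.\tag{3}$$

On the face $x_j=0$ we have $\xi_j=-1/n$ and $r\ge1/n$. We can therefore fix $b>0$ so that $f_j>0$ on that face, for every $j$. By compactness we can then fix $B>0$ so that $f_j+Bx_j>0$ on $\Delta$ for every $j$. For $\tau\ge0$, put

$$\nu_{ij}(x)=f_j(x)+Bx_j+\tau x_j\mathbf 1_{\{i,j\}=\{1,2\}}.\tag{4}$$

Since $\sum_j(f_j+Bx_j)=B$, the first two terms produce the drift $f$. The last term makes nodes in states 1 and 2 imitate each other. It adds the same flux $\tau x_1x_2$ in both directions, so **the mean-field model is (3) for every $\tau$**. Lemma 3 below shows that it is globally asymptotically stable.

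The parameter $\tau$ does change the noise. On $T$,

$$D_*:=D(x^*)=\frac{2B}{n}I+\frac{4\tau}{n^2}\hat u\hat u^{\mathsf T}.$$

Writing $D_{uu},D_{vv},\dots$ for the diagonal entries of $D_*$, set

$$a=\frac{4D_{vv}}{D_{uu}}=\frac{4}{1+2\tau/(nB)}.\tag{5}$$

As $\tau$ varies, $a$ takes every value in $(0,4]$. $\square$

## III. Stein's Method for the Possible Rates

Let $G$ be the generator of the $M$th CTMC, and write $D:\nabla^2\varphi=\operatorname{tr}(D\nabla^2\varphi)$. Stationarity and Taylor's theorem give

$$E[G\varphi]=0,\qquad G\varphi=f\cdot\nabla\varphi+\frac\epsilon2D:\nabla^2\varphi+O(\epsilon^2L),\tag{6}$$

where $L$ is a Lipschitz constant of $\nabla^2\varphi$ within distance $2\epsilon$ of the current state. In [1], the test function solves a Poisson equation, and exponential stability controls its derivatives. Here we use explicit test functions adapted to the scale of the fluctuations.

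**Theorem 1.** *Consider an admissible family.*

*(a) If the mean-field model is locally exponentially stable, then $\mathcal E_M\asymp M^{-1}$.*

*(b) If it is not, then $\mathcal E_M\ge cM^{-2/3}$.*

*(c) If it is not and $n=3$, then $\mathcal E_M\ge cM^{-1/2}$.*

*Remark.* Parts (a) and (b) give a converse to the theorem of [1]. For an admissible family, a bound $o(M^{-2/3})$, even along a subsequence, implies local exponential stability and hence the rate $1/M$.

*Proof.* (a) Theorem 1 of [1] gives $\mathcal E_M=O(1/M)$ for a perfect $C^2$ mean-field model that is globally asymptotically stable and locally exponentially stable, provided the total jump rate is $O(M)$ and the jumps are $O(1/M)$. These conditions hold here. Conversely, $Gr^2=2\xi\cdot f+\epsilon\operatorname{tr}D\ge-Cr^2+c\epsilon$, which gives the lower bound.

(b) There are $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda\ge0$ and a nonzero real-linear map $\ell:T\to\mathbb C$ such that $\ell(A\xi)=\lambda\ell(\xi)$. Let

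$$d=\epsilon^{1/3},\qquad\varphi=(d^2+|\ell(\xi)|^2)^{1/2}.$$

Since $f=A\xi+O(r^2)$,

$$f\cdot\nabla\varphi=\frac{\operatorname{Re}\big(\overline{\ell(\xi)}\,\ell(f)\big)}{\varphi}\ge-Cr^2.$$

The function $\varphi$ is convex, so $G\varphi-f\cdot\nabla\varphi\ge0$ everywhere. On $|z|\le Cd$, the real Hessian of $z\mapsto(d^2+|z|^2)^{1/2}$ is at least $(c/d)I$. Since $D$ is uniformly positive definite, $G\varphi-f\cdot\nabla\varphi\ge c\epsilon/d=cd^2$ when $r\le d$. Markov's inequality now gives

$$0=E[G\varphi]\ge-C\mathcal E_M+cd^2\Pr(r\le d)\ge-C\mathcal E_M+c(d^2-\mathcal E_M).$$

This proves (b). Part (c) is proved in Section IV. $\blacksquare$

**Theorem 2.** *The families (4) are admissible. With $a$ given by (5), they satisfy $\mathcal E_M\asymp M^{-\gamma}$, where*

$$\gamma=\begin{cases}\dfrac{a-1}{k+1}+\dfrac{3-a}{2m+2},&1<a<3,\\[2ex]\dfrac2{k+1},&3<a\le4.\end{cases}$$

*Consequently, with the mean-field model (3) held fixed, every exponent in $\big(\frac1{m+1},\frac2{k+1}\big]$ occurs.*

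For $n=4$ and $m=1$ the model is cubic, and $\gamma=(a+5)/12$ for $1<a<3$.

*Remark.* The following heuristic explains the formula; the proof is in Section V. The positive $u$-axis consists of equilibria of $P$ and attracts nearby trajectories. Averaging the transverse fluctuations gives $u$ an inward drift $-2\epsilon D_{vv}/u$, while $u$ has infinitesimal variance $\epsilon D_{uu}$. The stationary density should therefore behave like $u^{-a}$. This power law starts at the scale $\epsilon^{1/(k+1)}$, where $P$ balances the noise. It ends at $\epsilon^{1/(2m+2)}$, where the last term of (3) takes over. For $1<a<3$, the first scale carries the probability and the second carries the mean-square error.

Let $\Gamma_n$ be the set of $\gamma>0$ such that some admissible family with $n$ states has $\mathcal E_M=M^{-\gamma+o(1)}$.

**Corollary 1.**

$$\Gamma_2=\{1,\tfrac12,\tfrac13,\dots\},\qquad\Gamma_3=(0,\tfrac12]\cup\{1\},\qquad\Gamma_n=(0,\tfrac23]\cup\{1\}\quad(n\ge4).$$

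*Each of these exponents is attained with $\mathcal E_M\asymp M^{-\gamma}$.*

*Proof.* Constant rates give $\gamma=1$. For $n=3,4$, the remaining exponents are attained by Theorem 2, since $m$ can be arbitrarily large. For all $n\ge3$, Theorem 1 excludes the exponents not listed.

For $n>4$, take a four-state family and split state 4 into $n-3$ substates. The original rates are evaluated at the aggregated distribution. A node entering state 4 chooses a substate uniformly, and moves to each other substate at rate 1. The aggregated chain and its mean-field model are the original ones. In the new mean-field model, the difference between any two substate fractions decays at rate at least $n-3$, so the new family is admissible. In steady state, conditionally on the aggregated states of the nodes, the substates are independent and uniform. The new error is therefore

$$E\big[\xi_1^2+\xi_2^2+\xi_3^2+\xi_4^2/(n-3)\big]+O(\epsilon),$$

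which has the same order as the old one.

For $n=2$, regard $\xi$ as a scalar. Admissibility gives $f=-\xi^{2l-1}g(\xi)$ for an integer $l\ge1$ and a polynomial $g$ that is positive on the state interval. Applying (6) to $\xi^2$ gives $E\xi^{2l}\asymp\epsilon$, and hence $c\epsilon\le\mathcal E_M\le C\epsilon^{1/l}$. Applying it to $\xi^4$ then gives $E\xi^{2l+2}\le C\epsilon\mathcal E_M$. By Hölder's inequality,

$$c\epsilon\le E\xi^{2l}\le\mathcal E_M^{1/l}\big(E\xi^{2l+2}\big)^{1-1/l}\le C\mathcal E_M\,\epsilon^{1-1/l}.$$

Thus $\mathcal E_M\asymp\epsilon^{1/l}$. Every $l$ is obtained from (4) with $f=-r^{2l-2}\xi$. $\blacksquare$

## IV. The Gap for Three States

This section proves Theorem 1(c). We use the standard unstable manifold, center manifold and normal form theorems [13].

Let $n=3$ and $d=\epsilon^{1/4}$, and suppose that $A$ is not Hurwitz. Assume for contradiction that

$$\mathcal E_M=o(d^2)\tag{7}$$

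along a subsequence, to which we restrict. Then $r/d\to0$ in probability.

**Lemma 1.** *Let $\zeta\to0$ with $\epsilon/\zeta\to0$. Suppose that the derivatives of $\varphi=\varphi_M$ of order $i=2,3$ are bounded by $C\zeta^{-i}$, and that $D:\nabla^2\varphi\ge c\zeta^{-2}$ with probability tending to one. Then $E[-f\cdot\nabla\varphi]\ge c\epsilon\zeta^{-2}$.*

*Proof.* By (6), $E[-f\cdot\nabla\varphi]\ge\epsilon\zeta^{-2}\big(c-o(1)-C\epsilon/\zeta\big)$. $\blacksquare$

Since $\epsilon/d^2=d^2$, it suffices to find a function satisfying Lemma 1 with $\zeta=d$ and

$$f\cdot\nabla\varphi\ge-Cr^2.\tag{8}$$

We work in smooth local coordinates $(y,z)$ centered at $x^*$. Because $\nabla z\neq0$, the lower bound on $D:\nabla^2\varphi$ holds wherever $|z|<\zeta$ and $\varphi$ coincides locally with $e^{z/\zeta}$.

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $h(t)=e^t\chi(t)$. Let $\bar h$ be smooth and nondecreasing, equal to 0 on $(-\infty,-2]$, equal to $e^t$ on $[-1,1]$, and constant on $[2,\infty)$.

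**Lemma 2.** *After a smooth change of coordinates, one of the following holds.*

1. $\frac{d}{dt}(y^2+z^2)=O(r^4)$.
2. $\dot y=-\lambda y+O(r^2)$ *and* $\dot z=O(r^3)$, *with* $\lambda>0$.
3. $\dot z=y^2+O(r^3)$.
4. $\dot y=z+O(r^2)$ *and* $\dot z=O(r^3)$.
5. $\dot y=yz+\beta z^2+O(r^3)$ *and* $\dot z=\lambda z^2+O(y^4+|z|r^2)$, *with $\lambda\in\{0,1\}$. In this case the coordinates are linear and the estimates hold on all of $\Delta$.*

*Proof.* By stability, no eigenvalue of $A$ has positive real part. We first treat $A\ne0$.

If the eigenvalues are $\pm i\omega$ with $\omega\ne0$, all quadratic terms are nonresonant and can be removed. This gives form 1.

If they are $-\lambda$ and $0$, the nonresonant terms $y^2$ and $yz$ can be removed from $\dot z$, leaving $\dot z=\alpha z^2+O(r^3)$. On a center manifold $y=O(z^2)$, so stability forces $\alpha=0$. This gives form 2.

If $A$ is nilpotent, write $\dot y=z+O(r^2)$ and $\dot z=\alpha y^2+\alpha'yz+\alpha''z^2+O(r^3)$. Replacing $z$ by $z-\alpha'y^2/2-\alpha''yz$ removes the last two quadratic terms. We obtain form 4 if $\alpha=0$, and form 3 after rescaling otherwise.

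Now let $A=0$, and let $Q$ be the quadratic part of $f$. If $Q=0$, we have form 1. For $Q\neq0$ we use the following instability test. Suppose that a substitution $(y,z)=(\rho^i,\eta\rho^j)$, followed by division of the vector field by a power of $\rho$, gives a smooth system

$$\rho'=\rho F_1(\rho,\eta),\qquad\eta'=F_2(\rho,\eta),\qquad F_2(0,\eta_0)=0<F_1(0,\eta_0).$$

At $(0,\eta_0)$, the covector $(1,0)$ is a left eigenvector with positive eigenvalue. The unstable manifold therefore contains points with $\rho>0$. Their orbits tend to $x^*$ in backward time, which contradicts Lyapunov stability.

If $Q(1,0)=(\lambda,0)$ with $\lambda>0$, the test applies with $i=j=1$ and $\eta_0=0$. Since $Q(-\xi)=Q(\xi)$, it follows that

$$Q(\xi)=\lambda\xi,\ \ \xi\ne0\quad\Longrightarrow\quad\lambda=0.\tag{9}$$

The real cubic form $\det(\xi,Q(\xi))$ vanishes on some line, and by (9) so does $Q$. In suitable linear coordinates, therefore,

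$$Q=z\,(\alpha_1y+\beta_1z,\ \alpha_2y+\beta_2z).$$

Suppose that $\alpha_2\ne0$. Taking $(z,\ \alpha_2y-\alpha_1z)$ as the new coordinates $(y,z)$ gives $Q=(yz+\alpha y^2,\ \kappa y^2)$ for some $\alpha,\kappa$. If $\kappa\ne0$, we have form 3 after rescaling. If $\kappa=0$, then (9) gives $\alpha=0$, so $Q=(yz,0)$.

Suppose that $\alpha_2=0$. Then $\beta_2\in\{0,\alpha_1\}$, since otherwise $\xi=(\beta_1/(\beta_2-\alpha_1),1)$ violates (9). If $\alpha_1=0$, then $Q=(\beta_1z^2,0)$, which gives form 3 after exchanging and rescaling the coordinates. If $\alpha_1\ne0$, rescale $z$ so that $\alpha_1=1$.

In all remaining cases $Q=(yz+\beta z^2,\lambda z^2)$ with $\lambda\in\{0,1\}$. Let $\kappa$ now denote the coefficient of $y^3$ in $\dot z$. If $\kappa\ne0$, we may assume $\kappa>0$ by changing the sign of $y$. The substitution $y=\rho^2$, $z=\eta\rho^3$ and division by $\rho^3$ give

$$\rho'=\rho\big(\eta/2+O(\rho)\big),\qquad\eta'=\kappa-(\tfrac32-\lambda)\eta^2+O(\rho).$$

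The instability test applies at $\eta_0=(\kappa/(\frac32-\lambda))^{1/2}$. Hence $\kappa=0$, which is form 5. $\blacksquare$

*Proof of Theorem 1(c).* We contradict (7) for each form. Test functions supported in the coordinate neighborhood are extended by zero.

**Form 1.** Take $\varphi=t\chi(t)$ with $t=(y^2+z^2)/d^2$. Lemma 1 applies with $\zeta=d$. On the support, $|f\cdot\nabla\varphi|\le Cr^4/d^2\le Cr^2$, so (8) holds.

**Form 2.** Take $\varphi=h(z/d)\chi(y/d)$. Differentiating $h$ along the flow contributes $O(r^3/d)=O(r^2)$. Where $\chi'\ne0$ on the support, $|y|\ge d$ and $\dot y$ has the sign of $-y$. Differentiating $\chi$ therefore contributes a nonnegative term, and (8) holds.

**Form 3.** Take $\varphi=\bar h(z/d)\chi((y^2+z^2)/r_0^2)$. Here $r_0$ is fixed and so small that $\dot z\ge-C|z|^3$ on the support. Since $\bar h'\ge0$ is supported in $[-2,2]$, differentiating $\bar h$ contributes at least $-Cr^2$. The contribution of $\chi$ is bounded and is supported where $r\ge c$, so it is $O(r^2)$. Again (8) holds.

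**Form 4.** We first show that $z$ is much smaller than $d$. Let

$$\psi=yz\,\chi(z/d)\chi(y/\sqrt d).$$

On its support, $|z|\le2d$ and $r\le C\sqrt d$. Where in addition $\chi'(y/\sqrt d)\ne0$, we have $\dot y=O(r^2)$. Hence

$$f\cdot\nabla\psi=z^2\chi(z/d)\chi(y/\sqrt d)+O(d\,r^2).$$

The second derivatives of $\psi$ are $O(1+r/d)$, and its third derivatives are $O(d^{-3/2})$. By (6) and (7),

$$E\big[z^2\chi(z/d)\chi(y/\sqrt d)\big]\le C(d\,\mathcal E_M+\epsilon)=o(d^3).$$

Put $\zeta=d^{3/2}$. It follows that $|z|<\zeta$ and $|y|<\sqrt\zeta$ with probability tending to one. Lemma 1 therefore applies to $\varphi=h(z/\zeta)\chi(y/\sqrt\zeta)$. On the support of this function,

$$|f\cdot\nabla\varphi|\le C\frac{r^3}{\zeta}+C\frac{|z|+r^2}{\sqrt\zeta}\mathbf 1_{|y|\ge\sqrt\zeta}\le C\frac{r^2}{\sqrt\zeta}.$$

We obtain $d=\epsilon\zeta^{-2}\le C\mathcal E_M/\sqrt\zeta=o(d^{5/4})$, a contradiction.

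**Form 5.** Let $S=3d+z$. Take $\varphi=\bar h(z/d)\chi(y^2/S)$ for $z>-2d$, and $\varphi=0$ otherwise. On the support, $S\ge d$, $|z|\le2S$ and $y^2\le2S$, so Lemma 1 applies with $\zeta=d$.

Where $\bar h'\ne0$ on the support, we have $|z|\le2d$ and $y^2\le10d$, and hence $\dot z\ge-Cd\,r^2$. Differentiating $\bar h$ thus contributes at least $-Cr^2$. Where $\chi'\ne0$, we have $y^2\asymp S$, $\dot y=O(S^{3/2})$ and $\dot z=O(S^2)$. There $\frac d{dt}(y^2/S)=O(S)=O(r^2)$. This gives (8) and completes the proof. $\blacksquare$

## V. Homogeneous Lyapunov Functions

This section proves Theorem 2. Let $L_0=P\cdot\nabla+\frac12D_*:\nabla^2$, and for $q\ge0$ put

$$\kappa_q=\tfrac12(q+2)D_{uu}(q+1-a).$$

The exponent is determined by the change of sign of $\kappa_q$ at $q=a-1$.

**Lemma 3.** *The models (3) are globally asymptotically stable. For each $q\ge0$ there are functions $\varphi_q^+$ and $\varphi_q^-$ on $T\setminus\{0\}$, positively homogeneous of degree $q+2$ and with locally Lipschitz second derivatives, such that $\varphi_q^+>0$, $\varphi_q^-(\hat u)>0$, and*

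$$\pm\big(L_0\varphi_q^\pm-\kappa_qr^q\big)\le Cr^{q-1}\qquad(r\ge1).\tag{10}$$

*Proof.* Let $p=q+2$. Let $\rho$ be the distance from the $u$-axis, and let $\sigma=\rho/r$. In this proof a dot denotes differentiation along $P$.

We construct functions $\Psi>0$ and $W\ge0$, homogeneous of degree $p$ and with the stated regularity, and a continuous function $g\ge0$, homogeneous of degree zero. They will have the following properties.

- (i) $|\dot\Psi|\le Cg\,r^{p+k-1}$ and $\dot W\le-cg\,r^{p+k-1}$.
- (ii) On the unit sphere, $g$ vanishes only at $\pm\hat u$. Moreover $W(\hat u)=0$ and $\frac12D_*:\nabla^2\Psi(\pm\hat u)=\kappa_q$.
- (iii) At each of $\pm\hat u$, either $D_*:\nabla^2W<0$, or else $\nabla^2W=0$ at that point and $g\asymp\sigma^3$ nearby.

*Three states.* For (2) we have $\dot r=-5v^2r$. Hence $f\cdot\nabla r\le-br^{2m+1}$, which proves global asymptotic stability. Set

$$\Psi=r^pe^{-5pv^2/(2r^2)},\qquad W=|v|^3r^{p-3},\qquad g=\sigma^3.$$

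Differentiation gives $\dot\Psi=-5p(v^4/r^2)\Psi$ and $\dot W=-(3u^2+5pv^2)W$. Near the axis,

$$\Psi=|u|^p\big(1-2pv^2/u^2+O(\sigma^4)\big),$$

so $\frac12D_*:\nabla^2\Psi(\pm\hat u)=\frac p2[(p-1)D_{uu}-4D_{vv}]=\kappa_q$. Properties (i)–(iii) follow.

*Four states.* For (1) we have

$$\dot\rho=-u\rho,\qquad\frac{\dot r}{r}=-\frac{6uw^2}{r^2},\qquad\frac d{dt}\frac ur=\frac{\rho^2}r-\frac{6w^2\rho^2}{r^3},$$

$$\frac d{dt}\frac{v\rho^2}{r^3}=\frac{100w^2\rho^2}{r^3}-\frac{3uv\rho^2}{r^3}\Big(1-\frac{6w^2}{r^2}\Big).$$

Define $H=1-u/r-0.06\,v\rho^2/r^3$. Since $|uv|\le r^2/2$ and $|1-6w^2/r^2|\le5$,

$$\dot H=-\frac{\rho^2}r\Big[1-0.18\frac{uv}{r^2}\Big(1-\frac{6w^2}{r^2}\Big)\Big]\le-\frac{\rho^2}{2r}.\tag{11}$$

Thus $V=re^{12H}$ satisfies $\dot V\le0$. By homogeneity, $f\cdot\nabla V\le-br^{2m}V$, which proves global asymptotic stability.

Since $\sigma^2\le2(1-u/r)$, we have $H\asymp1-u/r$. In particular, $H\ge c\sigma^2$ everywhere, the only zero of $H$ on the sphere is $\hat u$, and $H\asymp\sigma^2$ near that point. Set

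$$\Psi=r^pe^{-3pw^2/r^2},\qquad W=r^pF(H),\qquad F(t)=e^{Nt}t^{3/2},\qquad g=H^{1/2}\sigma^2,$$

with $N\ge12p$. Near $\hat u$ we have $\|\nabla H\|\le C\sigma$. The second derivatives of $H^{3/2}$ are therefore $O(\sigma)$ there, and its third derivatives are bounded off the axis. So $W$ has the required regularity, and $\nabla^2W(\hat u)=0$.

The function $r^pe^{NH}$ is nonincreasing along $P$, so (11) gives $\dot W\le-cg\,r^{p+1}$. Also,

$$\dot\Psi=p\Big(\frac{600vw^2}{r^2}-\frac{36uw^4}{r^4}\Big)\Psi=O(\sigma^3r^{p+1}),$$

and $\sigma^3\le Cg$. This proves (i). Near the axis,

$$\Psi=|u|^p\Big(1+p\,\frac{v^2-5w^2}{2u^2}+O(\sigma^4)\Big),$$

which proves (ii), since $D_{ww}=D_{vv}$. Finally, at $-\hat u$ we have $H=2$, $\nabla H=0$ and $\nabla^2H=\operatorname{diag}(0,-1,-1)$. At that point,

$$D_*:\nabla^2W=F(2)\,D_*:\nabla^2r^p-2F'(2)D_{vv}.$$

This is negative for large $N$, because $F'(2)\ge NF(2)$. This proves (iii).

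*Both cases.* Put $\varphi_q^\pm=\Psi\pm KW$. For large $K$, property (i) gives $\pm P\cdot\nabla\varphi_q^\pm\le-g\,r^{q+k+1}$. We claim that on the unit sphere

$$\pm\big(\tfrac12D_*:\nabla^2\varphi_q^\pm-\kappa_q\big)\le Cg^{1/3}.$$

Away from $\pm\hat u$ this follows from compactness. Near each of those two points, (ii) and (iii) show that the left side is either negative or $O(\sigma)=O(g^{1/3})$. By homogeneity, the left side of (10) is therefore at most

$$r^q\big(Cg^{1/3}-g\,r^{k+1}\big)\le Cr^{q-(k+1)/2}\le Cr^{q-1}.\qquad\blacksquare$$

*Proof of Theorem 2.* Admissibility follows from Lemma 3. Assume $a>1$, and define

$$\delta=\epsilon^{1/(k+1)},\quad s=2m+2,\quad\Lambda=\epsilon^{1/s}/\delta,\quad Z=\xi/\delta,\quad R=\max(1,\|Z\|),\quad Y=(R/\Lambda)^s.$$

Then $\Lambda\to\infty$ and $\delta\Lambda\to0$. By (6), the operator $\mathcal L=\delta^{1-k}G$ acts on functions of $Z$ as

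$$\mathcal L\varphi=L_0\varphi-b\Lambda^{-s}\|Z\|^{2m}Z\cdot\nabla\varphi+O\big(\delta\|Z\|\,\|\nabla^2\varphi\|\big)+O(\delta^kL),\tag{12}$$

where $L$ is now a Lipschitz constant of $\nabla^2\varphi$ within distance $2\delta^k$ of $Z$.

Multiply $\varphi_q^\pm(Z)$ by a fixed smooth cutoff that vanishes near the origin and equals 1 for $\|Z\|\ge\frac12$. Euler's identity, (10) and (12) give, at every state,

$$\mathcal L\varphi_q^+\le R^q\big(\kappa_q-cY+C/R+C\delta R\big),\tag{13}$$

$$\mathcal L\varphi_q^-\ge R^q\big(\kappa_q-CY-C/R-C\delta R\big).\tag{14}$$

The constants may depend on $q$. Two bounds absorb the error terms. First, $\delta R\le\delta\Lambda(1+Y)=o(1)(1+Y)$. Second, $R^{q-1}$ is at most an arbitrarily small multiple of $R^q$ plus a constant.

**Step 1: low moments.** For $0\le q<a-1$ we have $\kappa_q<0$. Taking expectations in (13) gives

$$E[R^q(1+Y)]\le C.\tag{15}$$

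In particular, the laws of $Z$ are tight.

**Step 2: every fixed ball retains mass.** Let $\mathcal O$ be an open ball with center $Z_0$. We show that

$$\liminf_{M\to\infty}\Pr(Z\in\mathcal O)>0,\tag{16}$$

using a barrier as in Hopf's lemma. By tightness, there is a ball $\mathcal K$ with center $Z_0$ and some radius $\varrho$ such that $\Pr(Z\in\mathcal K)\ge\frac12$ for all large $M$. Let $U=(\varrho+1)^2-\|Z-Z_0\|^2$ and $\psi=(U_+)^N$. Where $U>0$,

$$L_0\psi=NU^{N-2}\big[2(N-1)(Z-Z_0)^{\mathsf T}D_*(Z-Z_0)+U\,L_0U\big].$$

For a large fixed $N\ge4$, the function $L_0\psi$ is bounded, nonnegative outside $\mathcal O$, and at least $c$ on $\mathcal K\setminus\mathcal O$. By (12), $\mathcal L\psi-L_0\psi\to0$ uniformly. Hence

$$c\Pr(Z\in\mathcal K\setminus\mathcal O)\le C\Pr(Z\in\mathcal O)+o(1),$$

which proves (16).

If $a>3$, then (15) with $q=2$, together with (16), gives $E\|Z\|^2\asymp1$. Thus $\mathcal E_M\asymp\delta^2$, as claimed. From now on assume $1<a<3$, and put $q_0=a-1$.

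**Step 3: the critical moment.** We show that

$$E[R^{q_0}Y]\asymp1.\tag{17}$$

Choose $0<\theta<\min(1,q_0)$ so small that $\delta\Lambda^{1+\theta}\to0$, and let $q_1=q_0-\theta$. By (15),

$$\delta\,ER^{q_0+1}\le\delta\Lambda^{1+\theta}E[R^{q_1}(1+Y)]\longrightarrow0.\tag{18}$$

Since $\kappa_{q_0}=0$ and $R^{q_0-1}\le R^{q_1}$, the upper bound in (17) follows from (13), (15) and (18).

For the lower bound, let $\varphi=\varphi_{q_0}^--\varphi_{q_1}^+-K$, with a constant $K$ to be chosen. By (13) and (14),

$$\mathcal L\varphi\ge|\kappa_{q_1}|R^{q_1}-CR^{q_0-1}-CR^{q_0}Y-C\delta R^{q_0+1}.$$

The first two terms sum to at least 1 when $R\ge R_0$, for some $R_0$ independent of $M$. Choose $K$ so that $\varphi\le0$ on $\{R\le R_0\}$.

Every jump generator satisfies $\mathcal L(\varphi_+)\ge\mathbf 1_{\varphi>0}\,\mathcal L\varphi$, because $\varphi_+\ge\varphi$ and $\varphi_+\ge0$. Taking expectations and using (18), we obtain

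$$\Pr(\varphi(Z)>0)\le CE[R^{q_0}Y]+o(1).$$

The open set $\{\varphi>0\}$ does not depend on $M$. It contains $t\hat u$ for large $t$, since $\varphi_{q_0}^-(\hat u)>0$ and $q_0>q_1$. Now (16) completes the proof of (17).

**Step 4: interpolation.** Let $\mu_q=E[(R/\Lambda)^q]$. From (13), from (14) with $\kappa_2>0$, and from (17), respectively, we have

$$\mu_{q+s}\le C\mu_q\quad(q\ge0),\qquad\mu_2\le C\Lambda^{-2}+C\mu_{2+s},\qquad\mu_{q_0+s}\asymp\Lambda^{-q_0}.$$

Note that $2<q_0+s<2+s<2+2s$. By Hölder's inequality, there are $\alpha,\beta\in(0,1)$ such that

$$\mu_{q_0+s}\le\mu_2^\alpha\,\mu_{2+s}^{1-\alpha}\le C\mu_2,\qquad\mu_{2+s}\le\mu_{q_0+s}^\beta\,\mu_{2+2s}^{1-\beta}\le C\mu_{q_0+s}^\beta\,\mu_{2+s}^{1-\beta}.$$

The first inequality gives $\mu_2\ge c\Lambda^{-q_0}$. The second gives $\mu_{2+s}\le C\Lambda^{-q_0}$, and hence $\mu_2\le C\Lambda^{-q_0}$. Therefore $ER^2\asymp\Lambda^{3-a}\to\infty$. Since $0\le R^2-\|Z\|^2\le1$,

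$$\mathcal E_M\asymp\delta^2\Lambda^{3-a}=\epsilon^{\frac{a-1}{k+1}+\frac{3-a}{2m+2}}.\qquad\blacksquare$$

## VI. Conclusion

For positive polynomial transition rates and a globally asymptotically stable mean-field model, we have found all positive exponents of the steady-state mean-square error. The differential equation decides whether the rate is $1/M$. When it is not, the error is at least of order $M^{-2/3}$, and its exponent can depend continuously on transitions that leave the equation unchanged. The classification concerns power laws: it does not assert that every admissible family has an exponent, and it does not describe convergence slower than every power.
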